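# Reliable Characterization of Quantum Operations without Informational Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-consistent tomographic estimate is useful only if it predicts circuits that were never run. The standard guarantees assume that the unknown device prepares and measures spanning sets of operators. Here we remove this assumption for the regularized self-consistent estimator of Sugiyama, Imori, and Tanaka, and determine what its removal costs. Suppose that the fiducial states and effects of a $d$-dimensional system span $j$ and $k\ge2$ dimensions, and let $a=1+(d^2-j)+(d^2-k)$. First, we prove that placing up to $a$ gates between the fiducials determines the gauge-equivalence class, even for noninvertible gates. Second, we prove that with $N$ repetitions the estimator predicts every circuit of length at most $L$ with error $O(L^a/\sqrt N)$. Both the depth $a$ and this rate are optimal. With no assumption on the gate set, the estimator attains the minimax rate $\min\{1,L^{2d^2-2}/\sqrt N\}$ for a fixed schedule. Finally, we show that with six or more gates, even adaptive protocols with unlimited circuit length need an exponent $d^{2-o(1)}$.

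## I. Introduction

Validating a quantum device means drawing conclusions about long circuits from a limited list of short experiments. The preparations and measurements in those experiments are themselves imperfect. Self-consistent quantum tomography, including gate set tomography, therefore estimates all operations together, up to an unobservable gauge [1, 2].

Sugiyama, Imori, and Tanaka [3] introduced the regularized self-consistent (RSC) estimator, a penalized least-squares fit over physical gate sets. Their main theorem (Theorem 2 of Ref. [3]) shows that the fitted distributions of the *scheduled* sequences converge almost surely at the rate $\sqrt{\ln\ln N/N}$. It also shows that the estimate converges to the true gauge-equivalence class, provided that the schedule is self-consistently informationally complete (SCIC) and the gates are invertible. They expected the rate to be optimal. The theorem gives no finite-sample bound and no rate for unscheduled sequences. Moreover, SCIC is a hypothesis on the unknown device. It fails for ideal Pauli gates with computational-basis preparation and readout, and it degenerates when a leakage level is weakly coupled.

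The closest rigorous results on prediction that we know are due to Huang, Flammia, and Preskill [4]. For $n_{\rm g}$ gates, they predict all sequences of length $L$ to error $\epsilon$ from $\tilde O(n_{\rm g}L^2/\epsilon^2)$ runs, given states and effects that span everything the device can prepare. Without this promise, and with unrestricted dimension, they show that $\Omega(n_{\rm g}^L/\epsilon^2)$ runs can be necessary. Other methods relax the experimental design, but rely on linearization or numerical evidence [5–7]. These results leave open the rate for a device of given dimension whose fiducials are incomplete.

Here we determine that rate and show that the unmodified RSC estimator attains it. Each dimension missed by the fiducial states or effects costs one gate of depth in the schedule and one power of $L$ in the error. Table I summarizes the comparison.

| | Ref. [3], Theorem 2 | Ref. [4], Theorem 4 | This paper |
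|---|---|---|---|
| Hypothesis on the device | SCIC and invertible gates, for gauge convergence | Fiducials span all preparable states | Any fiducial ranks; none if $a=2d^2-2$ |
| Sequences with an error rate | Scheduled ones | All of length $L$ | All |
| Rate | $\sqrt{\ln\ln N/N}$, asymptotically | $L/\sqrt N$, up to logarithms | $L^a/\sqrt N$ for every $N$, with a matching lower bound |

*Table I. Guarantees for self-consistent tomography.*

Section II fixes the notation. Section III states the results, which are proved in Appendices A–D. Section IV discusses the figure of merit, related work, and costs. Section V concludes.

## II. Setting and Notation

A gate set $s=(\rho,\{\Pi_x\}_{x\in\mathcal X},\mathcal G_1,\dots,\mathcal G_{n_{\rm g}})$ consists of a state, a POVM with $2\le|\mathcal X|<\infty$, and $n_{\rm g}$ channels on $\mathbb C^d$. The dimension $d\ge2$ is known. Let $\mathcal S$ be the compact set of all gate sets. Hermitian matrices are treated as real vectors with the Hilbert–Schmidt inner product. The symbol $\|\cdot\|_2$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix.

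For a sequence $w=(i_1,\dots,i_t)$ of length $|w|=t$, put $\mathcal G_w=\mathcal G_{i_t}\circ\dots\circ\mathcal G_{i_1}$ and $p^w_x(s)={\rm Tr}[\Pi_x\mathcal G_w(\rho)]$. We write $uwv$ for concatenation, with $u$ applied first, and $\langle i\rangle^m$ for gate $i$ repeated $m$ times. As in Ref. [3], the gauge-equivalence class $[s]$ consists of all $s'\in\mathcal S$ with $p^w(s')=p^w(s)$ for every $w$. The prediction error up to length $L\ge1$ is

$$\Delta_L(s,s')=\max_{|w|\le L}\|p^w(s)-p^w(s')\|_2 .$$

A schedule ${\rm Id}$ is a set of $M$ sequences. Each is run $N$ times independently on $s^{\rm true}\in\mathcal S$, giving empirical distributions $f_N^w$. The RSC estimate [3] is a measurably chosen minimizer

$$s_N^{\rm est}\in\mathop{\rm argmin}_{s\in\mathcal S}\Big\{\frac1{2M}\sum_{w\in{\rm Id}}\|p^w(s)-f_N^w\|_2^2+r_N\,{\rm R}(s,s^{\rm target})\Big\},\tag{1}$$

where $r_N\ge0$, $s^{\rm target}\in\mathcal S$ is fixed, and

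$${\rm R}(s,s')=\frac12\|\rho-\rho'\|_2^2+\frac1{2|\mathcal X|}\sum_x\|\Pi_x-\Pi'_x\|_2^2+\frac1{2d^2}\sum_i\|\mathcal G_i-\mathcal G'_i\|_2^2 .$$

We write ${\rm R}(s',[s])$ for the minimum of ${\rm R}(s',\cdot)$ over $[s]$.

## III. Theoretical Results

In Sec. III A we replace the SCIC condition by a graded condition and prove a deterministic stability bound. In Sec. III B we apply it to the RSC estimator. In Sec. III C we give lower bounds.

### A. Partial completeness and gauge equivalence

Fix finite lists ${\rm Id}_{\rm s}$ and ${\rm Id}_{\rm p}$ of sequences, each containing the empty sequence. The *fiducial states* are $\mathcal G_u(\rho)$ for $u\in{\rm Id}_{\rm s}$. The *fiducial effects* are $\mathcal G_v^\dagger(\Pi_x)$ for $v\in{\rm Id}_{\rm p}$ and $x\in\mathcal X$. A schedule has *depth* $a$ if it contains

$$\{uwv:\ u\in{\rm Id}_{\rm s},\ |w|\le a,\ v\in{\rm Id}_{\rm p}\}.\tag{2}$$

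For $2\le j\le d^2$, let $\alpha_j(s)$ be the least singular value of a matrix whose columns are $j$ fiducial states, maximized over their choice. For $3\le k\le d^2$, define $\beta_k(s)$ in the same way from the traceless parts of $k-1$ fiducial effects. Thus $\alpha_j>0$ means that the states span at least $j$ dimensions, and $\beta_k>0$ means that the effects span at least $k$. Set $\alpha_1=\beta_2=1$. For $1\le j\le d^2$, $2\le k\le d^2$, and $0<\sigma\le1$, define

$$\mathcal S_{jk}(\sigma)=\{s\in\mathcal S:\alpha_j(s)\beta_k(s)\ge\sigma\},\qquad a=1+(d^2-j)+(d^2-k).\tag{3}$$

The two extreme cases are as follows.

- If $j=k=d^2$, then $a=1$ and Eq. (2) is the SCIC schedule of Ref. [3], with the empty fiducials included.
- If $(j,k)=(1,2)$, then $\mathcal S_{jk}(\sigma)=\mathcal S$ and $a=2d^2-2$. Nothing is assumed about the device.

**Theorem 1 (Stability).** *Let ${\rm Id}$ have the depth $a$ of Eq. (3), and put $\Gamma=(d^{27a}/\sigma)^{a+1}$. For all $s\in\mathcal S_{jk}(\sigma)$, $s'\in\mathcal S$, and $L\ge1$,*

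$$\Delta_L(s,s')\le\Gamma L^a\max_{w\in{\rm Id}}\|p^w(s)-p^w(s')\|_2 .\tag{4}$$

*In particular, $s'\in[s]$ if and only if $s$ and $s'$ give the same distributions on ${\rm Id}$.*

The proof is in Appendix A. No condition is placed on $s'$, so the bound applies to any minimizer in Eq. (1).

The proof compares two norms on the joint state space of $s$ and $s'$. In the physical norm, all gate products are bounded. In a second norm, built from the difference of the two models, single gates are bounded and the readout is small. We show that each large gap between the relative scales of these norms contributes at most one factor of $L$. The fiducials tie together the top $j$ and the bottom $k-1$ of the $2d^2-1$ scales, which leaves $a$ gaps.

### B. Finite-sample and asymptotic gauge equivalence

**Theorem 2 (Gauge equivalence without completeness).** *Let $s^{\rm true}\in\mathcal S_{jk}(\sigma)$, let ${\rm Id}$ have depth $a$, and put ${\rm R}_0={\rm R}(s^{\rm true},s^{\rm target})$.*

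*(i) For every $N\ge1$ and $0<\delta<1$, with probability at least $1-\delta$, simultaneously for all $L\ge1$,*

$$\Delta_L(s_N^{\rm est},s^{\rm true})\le\Gamma\sqrt M\,L^a\left[\frac{2+2\sqrt{\ln(1/\delta)}}{\sqrt N}+\sqrt{2r_N{\rm R}_0}\right].\tag{5}$$

*For deterministic $r_N$, the expected error obeys the same bound without the logarithmic term.*

*(ii) If $r_N\to0$, then ${\rm R}(s_N^{\rm est},[s^{\rm true}])\to0$ almost surely.*

*(iii) If $r_N=O(\ln\ln N/N)$, then almost surely*

$$\sup_{L\ge1}\frac{\Delta_L(s_N^{\rm est},s^{\rm true})}{L^a}=O\Big(\sqrt{\tfrac{\ln\ln N}N}\Big),\qquad {\rm R}(s_N^{\rm est},[s^{\rm true}])=O(N^{-\theta}),$$

*for some $\theta>0$ that may depend on $s^{\rm true}$ and ${\rm Id}$.*

The proof is in Appendix B. The estimator does not use $j$, $k$, or $\sigma$. On a schedule of depth $2d^2-2$ it therefore converges for every physical gate set, and satisfies Eq. (5) for every class that contains the true one.

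### C. Optimality

A *protocol* performs $J$ runs, each consisting of the preparation, a gate sequence, and the measurement. It may choose the sequences randomly and adaptively. It then outputs predictions $\hat p^w$, which need not come from a gate set. Its *risk* at $s$ is $\mathbb E_s\max_{|w|\le L}\|\hat p^w-p^w(s)\|_2$. Constants with subscript $d$ are positive and depend only on $d$.

**Theorem 3 (Matching lower bound).** *Let $n_{\rm g}\ge2$. Suppose that ${\rm Id}_{\rm s}$ contains $\langle2\rangle^m$ for $0\le m\le j-1$ and that ${\rm Id}_{\rm p}$ contains $\langle2\rangle^m$ for $0\le m\le k-2$. There are constants $\sigma_d$ and $c_d$ with the following properties.*

*(i) Let $\ell\ge1$ and $L\ge\max\{\ell,2d^2\}$. Every protocol using sequences of length at most $\ell$ has, at some $s\in\mathcal S_{jk}(\sigma_d)$, risk at least*

$$c_d\min\{1,(L/\ell)^a/\sqrt J\}.$$

*(ii) If the fiducial lists contain no other sequences, then two gauge-inequivalent members of $\mathcal S_{jk}(\sigma_d)$ agree on all sequences in Eq. (2) with $|w|\le a-1$.*

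*For $(j,k)=(1,2)$, the result also holds with $n_{\rm g}=1$.*

The proof is in Appendix C. Fix a schedule of depth $a$ with such fiducials, and let $\ell$ be its maximal length. Take $\sigma\le\sigma_d$ and $r_N=c/N$. Theorems 2 and 3 with $J=MN$, together with $\Delta_L\le\sqrt2$, give

$$\inf_{\hat p}\sup_{s\in\mathcal S_{jk}(\sigma)}{\rm risk}\ \asymp\ \sup_{s\in\mathcal S_{jk}(\sigma)}\mathbb E_s\Delta_L(s_N^{\rm est},s)\ \asymp\ \min\Big\{1,\frac{L^a}{\sqrt N}\Big\}\tag{6}$$

for all $N\ge1$ and $L\ge\max\{\ell,2d^2\}$. The infimum is over all estimators using this schedule, and the implied constants are independent of $L$ and $N$. This establishes, in the minimax sense, the optimality anticipated in Ref. [3]. For an arbitrary qubit gate set, for example, the sequences of length at most 6 suffice and the rate is $\min\{1,L^6/\sqrt N\}$.

Longer sequences weaken the bound in Theorem 3. The next theorem shows that they cannot remove the high power of $L$.

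**Theorem 4 (Unrestricted protocols).** *For $L\ge L_d$, every protocol, with no limit on sequence length, has risk at least $c_d\min\{1,L^b/\sqrt J\}$ at some $s\in\mathcal S$, where*

*(i) $b=\frac12\lfloor(d-1)^2/4\rfloor$ if $n_{\rm g}\ge d\ge3$;*

*(ii) $b\ge c\,d^2/\ln d$, with an absolute constant $c>0$, if $n_{\rm g}\ge6$ and $d\ge64$.*

The proof is in Appendix D. For $n_{\rm g}\ge d\ge3$ and small $\epsilon$, the optimal number of runs for error $\epsilon$ is therefore $L^{\Theta(d^2)}/\epsilon^2$, up to factors independent of $L$ and $\epsilon$.

## IV. Discussion

### A. Choice of the figure of merit

Our uniform bounds concern predictions, because for $a\ge2$ convergence in parameter space cannot be uniform in general. To see this, move the loop in Appendix C from gate 1 to gate 2, so that $G_2=P+\lambda(A'+\eta Q)$. As $\gamma\to0$, the gate sets with $\eta=0$ and $\eta=1$ become indistinguishable on any finite schedule. For each $\gamma>0$, however, powers of gate 1 generate spanning states and effects, so equivalent gate sets are related by a similarity transformation [2]. The trace of $G_2$ is then constant on each class, and it differs by the constant $\lambda$ between the two classes.

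### B. Related work

The design in Eq. (2) is analogous to the Vasilevskii–Chow test for automata with extra states, which has also been formulated for weighted automata [8]. The last sentence of Theorem 1, taken alone, follows from the classical dimension count for such automata [9]. Our contribution is the stable version with its exact exponent.

Related exponents occur in commutative problems. In finite mixtures, the minimax rate depends on the number of unresolved components [10]. In super-resolution, it depends on the size of a cluster [11]. The slow gate in Appendix C uses the moment-matching idea of those works. Appendix D builds on the combination-lock, or maze, idea used in Ref. [4], with hidden frequencies in place of hidden letters.

Diagonal rescaling of matrix families is a known tool in the study of the joint spectral radius [12]. Uniform growth bounds of order $L^{n-1}$ for products of $n\times n$ matrices were raised as a question by Epperlein and Wirth [13]. Lemma 1 implies such a bound for families with bounded products, and we claim no priority for that consequence. Theorem 1 needs the finer dependence on individual gaps.

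### C. Implementation costs

For bounded $a$, the constant $\Gamma$ is polynomial in $d$ and $1/\sigma$, and Eq. (2) has polynomial size. With no assumption, the schedule contains all sequences of length at most $2d^2-2$.

Exponential size is then unavoidable for $n_{\rm g}\ge2$. Let $w=(i_1,\dots,i_t)$ with $t\le d^2-2$. In the notation of Appendix C, take

$$G_i=P+\lambda\sum_{m:\,i_m=i}e_{m+1}e_m^{T},\qquad\rho=(I+e_1)/d,\qquad\Pi_\pm=I/2\pm e_{t+1}/4 .$$

This device acts as a fair coin on every sequence except $w$. A schedule that identifies all gate sets must therefore contain every such $w$.

Our constants are large, and we do not claim that their dependence on $d$, $\sigma$, or $M$ is optimal. As in Ref. [3], the results concern a global minimizer of Eq. (1) and do not address the cost of finding it.

## V. Conclusion

The RSC estimator needs neither informational completeness nor invertible gates to converge to the true gauge-equivalence class. A single integer, one plus the number of dimensions missed by the fiducials, gives both the required depth of the schedule and the minimax exponent of the prediction error. For unrestricted adaptive protocols we have determined the exponent only up to a constant factor when $n_{\rm g}\ge d$, and up to a logarithmic factor when $n_{\rm g}\ge6$. Its exact value remains open.

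## Appendix A: Proof of Theorem 1

For linear maps $G_i$, write $G_w=G_{i_t}\cdots G_{i_1}$. We use the following perturbation bound. Suppose that all products of at most $L$ of the matrices $X_i$, including the empty product, have operator norm at most $K$, and that $\|Y_i\|\le\varepsilon$. Then

$$\|(X+Y)_w\|\le K(1+K\varepsilon)^L\qquad(|w|\le L).\tag{A1}$$

Indeed, a term of the expanded product with $r$ factors $Y_i$ has norm at most $K^{r+1}\varepsilon^r$.

**Lemma 1.** *Let $|\cdot|$ and $|\cdot|_0$ be Euclidean norms on an $n$-dimensional real space, with operator norms $\|\cdot\|$ and $\|\cdot\|_0$. Let $D_1\le\dots\le D_n$ be the semi-axes of the $|\cdot|_0$ unit ball, measured in $|\cdot|$. Suppose that $\|G_w\|\le K$ for all $w$ and $\|G_i\|_0\le B$ for all $i$, where $K,B\ge1$. Then for $|w|=L\ge1$ and $\Theta=3nKBL$,*

$$\|G_w\|_0\le8\sqrt n\,K\prod_{m=1}^{n-1}\min\{\Theta,\ D_{m+1}/D_m\}.$$

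**Proof.** Choose coordinates with $|x|_0=\|x\|_2$ and $|x|=\|Dx\|_2$, where $D={\rm diag}(D_m)$. In this proof, "norm" means the spectral norm in these coordinates. All products of the matrices $H_i=DG_iD^{-1}$ have norm at most $K$.

Divide $\{1,\dots,n\}$ into consecutive blocks by cutting wherever $D_{m+1}/D_m>\Theta$. Write $H_i=T_i+U_i$, with $T_i$ block lower triangular and $U_i$ strictly block upper triangular. The nonzero entries of $U_i$ are $(G_i)_{lm}D_l/D_m$ with $D_l/D_m\le1/\Theta$. Hence

$$\|U_i\|_2\le\|G_i\|_2/\Theta\le\sqrt nB/\Theta .$$

By Eq. (A1), products of at most $L$ of the matrices $T_i=H_i-U_i$ have norm at most $eK$.

Now shrink the large gaps. Define a diagonal matrix $D'$ by $D'_1=1$ and $D'_{m+1}/D'_m=\min\{\Theta,D_{m+1}/D_m\}$. Put $S=D'D^{-1}$. Its diagonal is nonincreasing and constant on each block. Conjugation by $S$ therefore does not increase the modulus of any entry of a block lower triangular matrix. Every product $T_u$ is block lower triangular, so

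$$\|ST_uS^{-1}\|_2\le\|T_u\|_2\le e\sqrt nK\qquad(|u|\le L).$$

The nonzero entries of $SU_iS^{-1}$ are $(G_i)_{lm}D'_l/D'_m$, and $D'_l/D'_m\le1/\Theta$ still holds across a cut. So $\|SU_iS^{-1}\|_2\le\sqrt nB/\Theta$.

Apply Eq. (A1) to $D'G_iD'^{-1}=ST_iS^{-1}+SU_iS^{-1}$. It shows that $D'G_wD'^{-1}$ has norm at most

$$e\sqrt nK\Big(1+\frac{e}{3L}\Big)^L\le8\sqrt nK .$$

Undoing the conjugation costs at most $D'_n/D'_1$, which is the stated product. $\square$

**Proof of Theorem 1.**

*Step 1: the joint system.* Let $V$ be the space of pairs $(X,X')$ of Hermitian matrices with equal traces. It has dimension $n=2d^2-1$, and we give it the Hilbert–Schmidt norm $|\cdot|$. Define

$$G_i=\mathcal G_i\oplus\mathcal G'_i,\qquad z=(\rho,\rho'),\qquad E(X,X')=\big({\rm Tr}[\Pi_xX]-{\rm Tr}[\Pi'_xX']\big)_{x\in\mathcal X}.$$

The maps $G_i$ preserve $V$, and $p^w(s)-p^w(s')=EG_wz$. Channels and measurements contract the trace norm, which lies between $\|X\|_2$ and $\sqrt d\|X\|_2$. Hence, for all $w$ and all $y\in V$,

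$$\|G_w\|\le\sqrt d,\qquad\|EG_wy\|_2\le\sqrt{2d}\,|y|.\tag{A2}$$

Set $B=d^{27a}/\sigma$ and

$$\psi(w)=\max_{u\in{\rm Id}_{\rm s},\,v\in{\rm Id}_{\rm p}}\|EG_vG_wG_uz\|_2,\qquad\mu=\sup_wB^{-|w|}\psi(w)\le\sqrt2 .$$

The empty sequence is in both lists, so $\|p^w(s)-p^w(s')\|_2\le\psi(w)$. We may thus assume $\mu>0$.

*Step 2: the second norm.* Let $\mathcal C$ be the closed symmetric convex hull of the vectors

$$B^{-|w|}G_wG_uz\quad(u\in{\rm Id}_{\rm s})\qquad\text{and}\qquad G_wy\quad(|y|\le\mu),$$

where $w$ ranges over all sequences. Checking these generators with Eq. (A2) gives four properties.

1. $G_i\,\mathcal C\subset B\,\mathcal C$.
2. $\mathcal C$ contains the ball of radius $\mu$ and lies in the ball of radius $\sqrt{2d}$.
3. $G_uz\in\mathcal C$ for $u\in{\rm Id}_{\rm s}$.
4. $\|EG_vy\|_2\le\sqrt{2d}\,\mu$ for $y\in\mathcal C$ and $v\in{\rm Id}_{\rm p}$.

By John's theorem, there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset\mathcal C\subset\sqrt n\,\mathcal E$. Let $|\cdot|_0$ be its norm and $D_1\le\dots\le D_n$ its semi-axes. The four properties give

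$$\|G_i\|_0\le\sqrt nB,\qquad \mu/\sqrt n\le D_1\le D_n\le\sqrt{2d},\tag{A3}$$

$$|G_uz|_0\le\sqrt n,\qquad\|EG_vy\|_2\le\sqrt{2d}\,\mu\,|y|_0,\tag{A4}$$

for $u\in{\rm Id}_{\rm s}$, $v\in{\rm Id}_{\rm p}$, and $y\in V$.

*Step 3: the extreme semi-axes.* Suppose $j\ge2$, and let $u_1,\dots,u_j$ attain $\alpha_j(s)$. A vector $y=\sum_mc_mG_{u_m}z$ satisfies $|y|\ge\alpha_j\|c\|_2$, by considering its first component. It also satisfies $|y|_0\le n\|c\|_2$, by Eq. (A4). These vectors form a $j$-dimensional space, so the Courant–Fischer theorem gives $D_{n-j+1}\ge\alpha_j/n$.

Suppose $k\ge3$, and let $F_1,\dots,F_{k-1}$ be traceless parts of effects attaining $\beta_k(s)$. For $X$ in their span, $y=(X,0)$ lies in $V$. Each number ${\rm Tr}[F_mX]$ is a component of $EG_vy$ for some $v\in{\rm Id}_{\rm p}$. Therefore

$$\beta_k|y|\le\Big(\sum_m({\rm Tr}[F_mX])^2\Big)^{1/2}\le\sqrt{2dn}\,\mu\,|y|_0$$

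on a $(k-1)$-dimensional space. This gives $D_{k-1}\le\sqrt{2dn}\,\mu/\beta_k$.

Combining these bounds with Eq. (A3),

$$\frac{D_n}{D_{n-j+1}}\le\frac{n\sqrt{2d}}{\alpha_j},\qquad\frac{D_{k-1}}{D_1}\le\frac{n\sqrt{2d}}{\beta_k}.\tag{A5}$$

The first inequality is trivial for $j=1$, and the second is trivial for $k=2$.

*Step 4: growth.* Between $D_{k-1}$ and $D_{n-j+1}$ there are $n-j-k+2=a$ consecutive ratios. Apply Lemma 1 with $K=\sqrt d$ and with $\sqrt nB$ in place of $B$. Bound these $a$ factors by $\Theta$ and the others by Eq. (A5). With Eq. (A4), we obtain for $|w|\ge1$

$$\psi(w)\le\sqrt{2dn}\,\mu\,\|G_w\|_0\le\frac{C_0}\sigma\,\mu\,(B|w|)^a,\qquad C_0=23d^2n^3\big(3\sqrt{dn^3}\big)^a.\tag{A6}$$

*Step 5: short sequences determine $\mu$.* Since $n\le2d^2$, $a+1\le2d^2$, and $d\ge2$,

$$2C_0(a+1)^a\le368\,d^8\,(17d^{11/2})^a\le d^{17+10a}\le\sigma B .$$

The sequence $t^aB^{a-t}$ decreases for integers $t\ge a+1$, because $B>e$. Thus for $|w|\ge a+1$, Eq. (A6) gives

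$$B^{-|w|}\psi(w)\le\frac{C_0(a+1)^a}{\sigma B}\,\mu\le\frac\mu2 .$$

The supremum defining $\mu$ is therefore attained at some $|w|\le a$. All the corresponding sequences $uwv$ are scheduled, so

$$\mu\le\max_{w\in{\rm Id}}\|p^w(s)-p^w(s')\|_2 .$$

Substituting this and $C_0/\sigma\le B$ into Eq. (A6) proves Eq. (4) for nonempty sequences. The empty sequence is itself scheduled. $\square$

## Appendix B: Proof of Theorem 2

Stack the vectors $f_N^w-p^w(s^{\rm true})$, $w\in{\rm Id}$, into a vector $\zeta$. Similarly, stack $p^w(s)-p^w(s^{\rm true})$ into $\xi(s)$. Comparing the objective in Eq. (1) at $s_N^{\rm est}$ and at $s^{\rm true}$ gives

$$\|\xi(s_N^{\rm est})-\zeta\|_2^2\le\|\zeta\|_2^2+2Mr_N{\rm R}_0 .$$

Hence

$$\|\xi(s_N^{\rm est})\|_2\le2\|\zeta\|_2+\sqrt{2Mr_N{\rm R}_0}.\tag{B1}$$

Theorem 1 gives, for all $s\in\mathcal S$ and $L\ge1$,

$$\Delta_L(s,s^{\rm true})\le\Gamma L^a\|\xi(s)\|_2 .\tag{B2}$$

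The multinomial variances give $\mathbb E\|\zeta\|_2\le\sqrt{M/N}$. Changing one of the $MN$ outcomes changes $\|\zeta\|_2$ by at most $\sqrt2/N$. By McDiarmid's inequality,

$$\Pr\big[\|\zeta\|_2>\sqrt{M/N}+t\big]\le e^{-Nt^2/M}.$$

With Eqs. (B1) and (B2), this proves (i).

The law of the iterated logarithm, applied to each coordinate, gives $\|\zeta\|_2=O(\sqrt{\ln\ln N/N})$ almost surely. This proves the first claim of (iii).

For the remaining claims we use the Łojasiewicz inequality [14, Corollary 2.6.7]. It states that if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^m\le C|f|$ for some $C$ and some integer $m\ge1$.

The set $\mathcal S$ is compact and semialgebraic. By Eq. (B2), $[s^{\rm true}]$ is the zero set in $\mathcal S$ of the polynomial map $\xi$. Thus ${\rm R}(\cdot,[s^{\rm true}])$ is continuous and semialgebraic, and

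$${\rm R}(s,[s^{\rm true}])^m\le C\|\xi(s)\|_2\qquad(s\in\mathcal S).$$

With Eq. (B1), this proves (ii), and the second claim of (iii) for any $0<\theta<1/(2m)$. $\square$

## Appendix C: Proof of Theorem 3

Let $q=d^2-1$, and let $e_0=I/\sqrt d,e_1,\dots,e_q$ be an orthonormal basis of the Hermitian matrices. We identify maps with their matrices in this basis. The projector $P$ onto $e_0$ is the completely depolarizing channel. Put $\lambda=1/(2d^2)$. Our POVMs use two outcomes $\pm$, and any other effects are zero.

**Lemma 2.** *If a linear map $A$ takes Hermitian matrices to traceless Hermitian matrices and has operator norm at most $2$, then $P+\lambda A$ is a channel.*

**Proof.** The map preserves the trace. The Choi matrix of $P$ is $I/d$. The Choi matrix of $\lambda A$ is Hermitian, with Frobenius norm $\lambda\|A\|_2\le2d\lambda=1/d$. Their sum is therefore positive semidefinite. $\square$

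The next lemma is Le Cam's two-point method.

**Lemma 3.** *Suppose that $p_+^w(s),p_+^w(s')\in[1/4,3/4]$ for all $w$, and put $f(w)=p_+^w(s')-p_+^w(s)$. If the sequences $w_1,\dots,w_J$ chosen by a protocol satisfy $\mathbb E_s\sum_mf(w_m)^2\le1/12$, then its risk at $s$ or at $s'$ is at least $\frac14\max_{|w|\le L}|f(w)|$.*

**Proof.** The relative entropy of one run is at most its $\chi^2$ divergence, which is at most $6f(w)^2$. By the chain rule, the laws of the full record have relative entropy at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For any output, the errors at $s$ and $s'$ sum to at least $\max_{|w|\le L}|f(w)|$. Integrate this against the minimum of the two laws, which has mass at least $1/2$. $\square$

**Proof of Theorem 3.**

*Construction.* Regard $0,\dots,q$ as the sites of a path, and the matrix entry $(m',m)$ as the weight of a move $m\to m'$. Let $A$ have weight one on the moves

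$$m\to m+1\quad(0\le m<q),\qquad m\to m-1\quad(2\le m\le q),$$

and zero elsewhere. Let $A'$ retain only the upward moves ending at sites at most $j-1$ and the downward moves starting at sites at most $k-1$. Let $Q$ have a single weight one, on the loop $q\to q$.

For $\gamma=1/L$ and $0\le\eta\le1$, define $s_\eta$ by $\rho=I/d$, $\Pi_\pm=I/2\pm e_1/4$, and

$$G_1=(1-\gamma)\,{\rm id}+\gamma P+\gamma\lambda(A+\eta Q),\qquad G_i=P+\lambda A'\quad(i\ge2).$$

The row and column sums of $A+\eta Q$ and $A'$ are at most 2, and their zeroth rows vanish. By Lemma 2, these gates are channels. Moreover,

$$p_+^w(s_\eta)=\frac12+\frac{(G_w)_{10}}{4\sqrt d}\in\Big[\frac14,\frac34\Big].$$

For $m\le j-1$, the last nonzero coordinate of $G_2^me_0$ is at site $m$. For $m\le k-2$, that of $(G_2^{T})^me_1$ is at site $m+1$. So the required states, and the required traceless parts of effects, are linearly independent. They do not depend on $\gamma$ or $\eta$. Hence $s_\eta\in\mathcal S_{jk}(\sigma_d)$ for some $\sigma_d>0$. For $(j,k)=(1,2)$, gate 2 is not needed.

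*Short sequences.* Put $f(w)=p_+^w(s_\eta)-p_+^w(s_0)$. Then $4\sqrt d\,f(w)$ is the total weight of the walks from 0 to 1 that use $Q$ at least once. All weights are nonnegative.

Call $\gamma\lambda(A+\eta Q)$ the slow term. Every such walk makes the $d^2-j$ upward moves from $j-1$ to $q$, the loop, and the $d^2-k$ downward moves from $q$ to $k-1$. These $a$ moves occur only in the slow term. Thus $f(w)=0$ if $w$ contains gate 1 fewer than $a$ times.

Let $|w|\le\ell$, and expand $G_w$ according to the number $r$ of slow factors. The other factors have row sums at most one. For each of the at most $\binom\ell r$ placements, telescoping shows that changing the loop parameter from $0$ to $\eta$ changes the $(1,0)$ entry by at most $r\eta(2\gamma\lambda)^r$. The change is zero if $r<a$. Since $2\gamma\lambda\ell\le\ell/L\le1$,

$$0\le f(w)\le\frac{\eta}{4\sqrt d}\sum_{r\ge a}\frac{(\ell/L)^r}{(r-1)!}\le\eta\,(\ell/L)^a.\tag{C1}$$

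*A long sequence.* For $w=\langle1\rangle^L$, keep only the walks that make $q$ upward moves, one loop, and $q-1$ downward moves in that order, and otherwise wait. Each waiting step has weight at least $1-\gamma$. Using $\binom L{2q}\ge(L/2q)^{2q}$ and $(1-1/L)^L\ge1/4$,

$$f(\langle1\rangle^L)\ge\frac\eta{4\sqrt d}\binom L{2q}(\gamma\lambda)^{2q}(1-\gamma)^L\ge\frac{\eta}{16\sqrt d}\Big(\frac\lambda{2q}\Big)^{2q}.\tag{C2}$$

In particular, $s_0$ and $s_1$ are inequivalent, which proves (ii).

For (i), take $\eta=\min\{1,(L/\ell)^a/(4\sqrt J)\}$. By Eq. (C1), Lemma 3 applies to $s_0$ and $s_\eta$. Equation (C2) then gives the stated risk. $\square$

## Appendix D: Proof of Theorem 4

We keep $P$ and $\lambda$ from Appendix C. Split an orthonormal basis of $\mathbb C^d$ into vectors $|r\rangle$ indexing rows and vectors $|\bar c\rangle$ indexing columns. For a complex matrix $Y$, put

$$\iota(Y)=\sum_{r,c}Y_{rc}|r\rangle\langle\bar c|+{\rm h.c.}$$

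For a linear contraction $T$ on these matrices, let $\hat T$ send $\iota(Y)$ to $\iota(TY)$ and vanish on the orthogonal complement of the range of $\iota$. By Lemma 2, $P\pm\lambda\hat T$ are unital channels.

### 1. Proof of (i)

*Construction.* Take $g=\lfloor(d-1)/2\rfloor$ columns, and rows $0,\dots,h$ with $h=d-1-g$. Then $gh=\lfloor(d-1)^2/4\rfloor$. Fix phases $\phi=(\phi_{rc})$, an integer $\tau\ge2$, and $\gamma=1/\tau$.

Let $\mathcal U_c$ be the following unital channel. It measures the projector onto the span of all $|r\rangle$ and of $|\bar c\rangle$, forgets the outcome, and multiplies each $|r\rangle$ by $e^{i\phi_{rc}}$. On $Y$, it applies these phases to column $c$ and erases the other columns. Let $S_c$ move the entry $(r,c)$ to $(r+1,c)$ for $r<h$ and erase everything else. We use the $2g$ gates

$$\mathcal G_{c,\pm}=(1-\gamma)\,\mathcal U_c+\gamma(P\pm\lambda\hat S_c).$$

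We add an *advance gate* $P+\lambda\hat T$, where $T$ moves the entry $(h,c)$ to $(0,c+1)$ for $c<g$ and erases everything else. This makes $2g+1\le d$ gates. Any remaining gates equal $P$.

With matrix units $E_{rc}$, $|\omega|=1$, and $0\le\eta\le1$, set

$$\rho=\frac{I+\iota(E_{01})}d,\qquad\Pi_\pm=\frac I2\pm\frac\eta4\,\iota(\omega E_{hg}).$$

After a sequence $w$, the state is $(I+\iota(Y))/d$ for some $Y$. Write $z_\phi(w)=Y_{hg}$. Then

$$p_+^w=\frac12+\frac\eta{2d}\,{\rm Re}\big(\bar\omega z_\phi(w)\big)\in\Big[\frac14,\frac34\Big].$$

The amplitude $z_\phi(w)$ vanishes unless $w$ consists of $g$ segments separated by advance gates, with segment $c$ using only $\mathcal G_{c,\pm}$. In that case $z_\phi(w)=\lambda^{g-1}\prod_cz_c$. If segment $c$ has signs $\varepsilon_1,\dots,\varepsilon_t$, then

$$z_c=(\gamma\lambda)^h(1-\gamma)^{t-h}\sum_{1\le t_1<\dots<t_h\le t}\varepsilon_{t_1}\cdots\varepsilon_{t_h}\prod_{r=0}^he^{i\phi_{rc}(t_{r+1}-t_r-1)},\tag{D1}$$

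where $t_0=0$ and $t_{h+1}=t+1$.

*Every sequence has a small amplitude on average.* Let the phases be independent and uniform. Different tuples in Eq. (D1) give orthogonal characters, so

$$\mathbb E_\phi|z_c|^2\le\gamma^h\binom th\gamma^h(1-\gamma)^{t-h}\le\gamma^h .$$

The last step uses that a binomial probability is at most one. By independence between columns,

$$\mathbb E_\phi|z_\phi(w)|^2\le\tau^{-gh}\quad\text{for every }w.\tag{D2}$$

*For every $\phi$, some sequence has a large amplitude.* Take $t=h\tau$ and divide segment $c$ into $h$ consecutive blocks of length $\tau$. Up to a common phase, the product in Eq. (D1) is $\prod_{r=1}^he^{i\chi_rt_r}$, where $\chi_r=\phi_{r-1,c}-\phi_{rc}$. In block $r$, choose the signs so that

$$\Big|\sum_{m\in\text{block }r}\varepsilon_me^{i\chi_rm}\Big|\ge\frac\tau2 .$$

Matching the signs of either the real parts or the imaginary parts achieves this, since $|\cos|+|\sin|\ge1$.

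Now multiply all signs in block $r$ by an independent uniform sign $\nu_r$. In $\mathbb E[\nu_1\cdots\nu_hz_c]$, only tuples with one index in each block survive, and their sum factorizes. Hence some choice of signs gives

$$|z_c|\ge(\gamma\lambda\tau/2)^h(1-\gamma)^{h\tau}\ge(\lambda/8)^h .$$

Take $\tau=\lfloor L/(2gh)\rfloor$, which is at least 2 for $L\ge L_d$. Joining the segments gives a sequence $w_\phi$ of length at most $L$ with $|z_\phi(w_\phi)|\ge\lambda^{g-1}(\lambda/8)^{gh}$.

*Conclusion.* For $\eta=0$, every outcome is a fair coin, so the law of the protocol's record does not depend on $\phi$ or $\omega$. By Eq. (D2), some $\phi$ satisfies

$$\mathbb E_{\eta=0}\sum_{m=1}^J|z_\phi(w_m)|^2\le J\tau^{-gh}.$$

Fix this $\phi$, and let $\omega$ be the phase of $z_\phi(w_\phi)$. Apply Lemma 3 to the gate sets with $\eta=0$ and $\eta=\min\{1,\tau^{gh/2}/(4\sqrt J)\}$. This gives the bound with $b=gh/2$. $\square$

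### 2. Proof of (ii)

We reproduce the amplitudes of Eq. (D1) with six gates. Choose a prime $p\in[d/4,d/2]$, which exists by Bertrand's postulate. Use $p$ rows, and set $h=p-2$ and $g=\lfloor d/(8\log_2d)\rfloor\ge1$.

*Independent phases.* On the row space, with indices modulo $p$, define

$$\mathsf X|r\rangle=|r+1\rangle,\qquad\mathsf Z|r\rangle=e^{2\pi ir/p}|r\rangle,\qquad\mathsf M|2r\rangle=|r\rangle .$$

Let $\mathsf U=e^{iH}\mathsf X$ with $H$ Hermitian, and put $W_c=\mathsf U\mathsf Z^c$ for $1\le c\le g$.

At $H=0$, the matrices $W_c$ have simple spectra and mutually unbiased eigenbases [15]. Select $p-1$ eigenprojectors $P_{rc}$, $0\le r\le h$, from each. They are linearly independent, because their traceless parts are independent within each basis and orthogonal between bases. The derivative at $H=0$ of the corresponding eigenphase $\phi_{rc}$ is $H\mapsto{\rm Tr}[HP_{rc}]$.

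Thus $H\mapsto\phi$ is a submersion at $0$. Its image contains a box $\Omega$ of normalized volume $v_d>0$ in the torus. For each $\phi\in\Omega$, fix an $H$ that produces it. Let $S_c$ now map eigenvector $r$ of $W_c$ to eigenvector $r+1$ for $r<h$, and annihilate the other eigenvectors.

*Clocks.* Since $\mathsf M\mathsf Z\mathsf M^{-1}=\mathsf Z^2$, the binary expansion of $c$ expresses $\mathsf Z^c$ as a sequence of at most $1+3\log_2c$ letters from $\mathsf Z,\mathsf M,\mathsf M^{-1}$. Append $\mathsf U$ to obtain a *period* whose product is $W_c$.

Assign to $c$ a cycle of columns, labeled in order by the letters of its period. This uses at most $4g\log_2d\le d-p$ columns. Leave the other columns unlabeled and fixed.

For each of the four letters $y$, define a unital channel $\mathcal U_y$ as follows. It measures the projector onto the rows and the columns labeled $y$, and forgets the outcome. It then applies $y$ to the row space and advances every cycle by one place. On $Y$, it erases each column whose label is not $y$.

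Let $S$ send the last column of cycle $c$ to its first column through the matrix $S_c\mathsf Z^{-c}$, for each $c$, and erase all other columns. Five of the gates are

$$\mathcal U_{\mathsf Z},\quad\mathcal U_{\mathsf M},\quad\mathcal U_{\mathsf M^{-1}},\quad(1-\gamma)\,\mathcal U_{\mathsf U}+\gamma(P\pm\lambda\hat S).$$

The sixth is the advance gate. It, the state, and the POVM are defined as in part 1, with the entry $(r,c)$ now meaning the component along eigenvector $r$ of $W_c$ in the first column of cycle $c$. Any remaining gates equal $P$.

*Conclusion.* A nonzero amplitude requires segment $c$ to consist of whole periods. Each period acts on the first column of its cycle as $(1-\gamma)W_c\pm\gamma\lambda S_c$. Hence Eq. (D1) holds, with $t$ counting periods.

Averaging over $\Omega$ instead of the torus multiplies the bound in Eq. (D2) by at most $1/v_d$. The construction of $w_\phi$ is unchanged, and its length is at most $L$ if $\tau=\lfloor L/(8gh\log_2d)\rfloor$. The last step of part 1 now applies with $\eta=\min\{1,\sqrt{v_d}\,\tau^{gh/2}/(4\sqrt J)\}$. It gives $b=gh/2\ge c\,d^2/\ln d$. $\square$
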